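# No Kernel Beats the Polynomial Kernel: Sharp Sample Complexity for Classifying Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples the best kernel method needs to classify, distribution-independently, targets that depend on $k$ unknown directions in $\mathbb R^n$. For every fixed link function the answer is $(1+o(1))\,n^\Delta/\Delta!$, where $\Delta$ is the polynomial degree needed to classify the link to the required error. The same formula gives the probabilistic dimension complexity. The lower bounds hold for the 0/1 loss, for all measurable random kernels, and with no restriction on norms. In particular, the XOR of two halfspaces needs $(1-o(1))\,n^2/2$ samples, and parities of halfspaces need exponentially many.

## 1 Introduction

A kernel method fixes a kernel $K$, possibly at random, and predicts with a linear combination of the functions $K(x_i,\cdot)$ at the training points. Kamath, Montasser and Srebro (2020) introduced the probabilistic dimension complexity $\mathsf{dc}_\varepsilon$, and the learning complexities $\mathsf{Lin}_\varepsilon$ and $\mathsf{Ker}_\varepsilon$, to measure what the best kernel or feature map can achieve. Can these quantities be computed for natural classification problems?

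Consider the XOR of two halfspaces in $\mathbb R^n$. It is learnable from $O(n)$ samples, while the obvious embedding uses all of the roughly $n^2/2$ quadratic monomials. Only signs have to be predicted, the embedding may be random and discontinuous, and a constant fraction of errors is allowed. Does any of this freedom help?

For the squared loss, such questions yield to spectral arguments (Allen-Zhu and Li, 2019; Yehudai and Shamir, 2019; Kamath et al., 2020). Ghorbani et al. (2021) show that rotationally invariant kernels on the sphere fit polynomials of increasing degree as the sample size passes successive powers of $n$.

Much less is known for the 0/1 loss. Wei et al. (2019) prove a quadratic lower bound on an XOR-like problem, but only for the neural tangent kernel. For arbitrary kernels, Kamath et al. prove a linear bound for 1-sparse predictors. They also observe, using Alman and Williams (2017), that an explicit superpolynomial bound on the Boolean cube would give new circuit lower bounds. Even for deterministic approximate embeddings (Chornomaz et al., 2025), the bound of Bindua et al. (2026) for parities on $n$ bits is linear. The superpolynomial bounds of Bun and Juvekar (2026) and Wunderlich (2026) concern, respectively, exact representations and the norm of the predictor.

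In this paper we answer the question for every *multi-index class*, that is, every class obtained by composing a fixed link $G:\mathbb R^k\to\{\pm1\}$ with an unknown affine map. The polynomial kernel is optimal, including the leading constant (Theorem 3 and Corollary 4). For XOR, every kernel has worst-case error $1/2$ with $(1-\eta)n^2/2$ samples, for any fixed $\eta>0$ and large $n$. The quadratic kernel spans a perfect predictor with $\binom{n+2}{2}$ samples. It also follows that $\mathsf{dc}_\varepsilon$ is necessary for distribution-independent linear and kernel learning of these classes. Kamath et al. proved necessity only for its distribution-dependent version.

Daniely et al. (2014) and Bun and Juvekar (2026) also reduce general embeddings to polynomials. They average over rotations, which preserves convex losses and exact sign constraints, but not a constant fraction of sign errors. We instead magnify a thin neighbourhood of a random affine subspace.

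Our results are distribution-independent: the width of that neighbourhood depends on the kernel, and we give no bound on it. They imply nothing about a fixed marginal or about the Boolean cube (Section 4.2).

**Notations.** The loss of $g$ is $\mathcal L_{\mathcal D,h}(g):=\Pr_{x\sim\mathcal D}[g(x)h(x)\le 0]$. A distribution on a Euclidean space is *regular* if it has a density and compact support. All marginals in our definitions are regular, so our lower bounds also hold when arbitrary marginals are allowed. Random embeddings and kernels are jointly Borel in their seed $\omega$ and their arguments. Infima and existential statements over coefficients are then measurable for the completed measures. A *circuit* is a minimal linearly dependent family of vectors.

## 2 Span Complexity & Polynomial Degree

**Definition 1.** For a Borel link $G:\mathbb R^k\to\{\pm1\}$, let
$$\mathcal H_{G,n}:=\{G\circ\Phi \;:\; \Phi:\mathbb R^n\to\mathbb R^k \text{ affine and onto}\}.$$
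With $\mu$ ranging over regular distributions on $\mathbb R^k$ and $P$ over real polynomials, let
$$e_D(G):=\sup_\mu\ \inf_{\deg P\le D}\mathcal L_{\mu,G}(P),\qquad \deg_\varepsilon(G):=\min\{D: e_D(G)\le\varepsilon\}.$$
The degree is $\infty$ if no such $D$ exists. It does not depend on $n$.

Following Kamath et al., $\mathsf{dc}_\varepsilon(\mathcal H)$ is the least $d\ge1$ admitting a random embedding $\varphi_\omega:\mathbb R^n\to\mathbb R^d$ with $\mathbb E_\omega\inf_\alpha\mathcal L_{\mathcal D,h}(\langle\alpha,\varphi_\omega\rangle)\le\varepsilon$ for all $\mathcal D$ and $h\in\mathcal H$. For kernel methods we assume only that the predictor lies in the span of the sample, as in Warmuth and Vishwanathan (2005) and Allen-Zhu and Li (2019).

**Definition 2.** The *span complexity* $\mathsf{Span}_\varepsilon(\mathcal H)$ is the least $m\ge1$ admitting a random function $K_\omega:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that, for all $\mathcal D$ and $h\in\mathcal H$,
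$$\mathbb E_\omega\ \mathbb E_{x_1,\dots,x_m\sim\mathcal D}\ \inf_{\alpha\in\mathbb R^m}\ \mathcal L_{\mathcal D,h}\Big(\sum_i\alpha_iK_\omega(x_i,\cdot)\Big)\le\varepsilon. \tag{1}$$

We do not require $K_\omega$ to be symmetric, positive definite or continuous. The coefficients may depend on $\mathcal D$ and $h$.

The measures $\mathsf{Lin}_\varepsilon$ and $\mathsf{Ker}_\varepsilon$ are the sample complexities of unconstrained and norm-constrained empirical risk minimization over the best random embedding, with the worst minimizer charged. By the Representer Theorem some minimizer lies in the span of the sample. Hence
$$\mathsf{Lin}_\varepsilon(\mathcal H),\ \mathsf{Ker}_\varepsilon(\mathcal H)\ \ge\ \mathsf{Span}_\varepsilon(\mathcal H). \tag{2}$$

## 3 Linear & Kernel Learnability of Multi-Index Classes

### 3.1 Optimality of Polynomial Kernels

**Theorem 3.** Let $G:\mathbb R^k\to\{\pm1\}$ be Borel and $\Delta=\deg_\varepsilon(G)$. For all integers $p,q\ge1$ with $n=k+p+q+1$,
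$$\binom{q+\Delta}{\Delta}^{p/(p+k)}\ \le\ \mathsf{Span}_\varepsilon(\mathcal H_{G,n})\ \le\ \binom{n+\Delta}{\Delta}.$$
For all $n>k$,
$$\binom{n-k+\Delta}{\Delta}\ \le\ \mathsf{dc}_\varepsilon(\mathcal H_{G,n})\ \le\ \binom{n+\Delta}{\Delta}.$$
If $\Delta=\infty$, the lower bounds are infinite.

**Corollary 4.**

(i) For fixed $G$ and $\varepsilon$ with $\Delta<\infty$, both $\mathsf{Span}_\varepsilon(\mathcal H_{G,n})$ and $\mathsf{dc}_\varepsilon(\mathcal H_{G,n})$ equal $(1+o(1))\,n^\Delta/\Delta!$.

(ii) Uniformly over $G$, $\varepsilon$ and $k\le n/10$,
$$\mathsf{Lin}_\varepsilon(\mathcal H_{G,n}),\ \mathsf{Ker}_\varepsilon(\mathcal H_{G,n})\ \ge\ \mathsf{dc}_\varepsilon(\mathcal H_{G,n})^{1-O(\sqrt{k/n})}.$$

(iii) Fix $k$, $D$ and $\eta>0$. If $n$ is large and $\binom{n+D}{D}\le m\le(1-\eta)\frac{n^{D+1}}{(D+1)!}$, then the least worst-case error in (1), over all random kernels, is exactly $e_D(G)$.

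Part (iii) describes the learning curve of the best kernel. It is a staircase, with step heights given by an approximation problem in $k$ variables.

### 3.2 Lower Bounds on Learning

Write $x=(u,y)\in\mathbb R^{n-k}\times\mathbb R^k$ and fix a regular $\mu$ on $\mathbb R^k$. For an affine map $\lambda:\mathbb R^{n-k}\to\mathbb R^k$ and $\delta>0$, let $\mathcal D_{\lambda,\delta}$ be the law of
$$(u,\ \lambda(u)+\delta t),\qquad u\sim\mathrm{Unif}[0,1]^{n-k},\quad t\sim\mu.$$
The target is $h_{\lambda,\delta}(u,y):=G((y-\lambda(u))/\delta)$, so the label is $G(t)$. We call the graph of $\lambda$ the *flat*, and draw the coefficients of $\lambda$ as independent standard Gaussians.

**Theorem 5.** Let $e:=\inf_{\deg P\le D}\mathcal L_{\mu,G}(P)$.

(i) Let $n=k+p+q+1$ with $p,q\ge1$, and suppose $m^{1+k/p}<\binom{q+D+1}{D+1}$. Then every random kernel satisfies
$$\liminf_{\delta\to0}\ \mathbb E_{\lambda,\omega}\ \mathbb E_{x_1,\dots,x_m\sim\mathcal D_{\lambda,\delta}}\ \inf_\alpha\ \mathcal L_{\mathcal D_{\lambda,\delta},h_{\lambda,\delta}}\Big(\sum_i\alpha_iK_\omega(x_i,\cdot)\Big)\ \ge\ e.$$

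(ii) The same conclusion holds for the predictors $\langle\alpha,\varphi_\omega\rangle$ of any random embedding of dimension $d<\binom{n-k+D+1}{D+1}$.

We prove Theorem 5 as follows (details in Appendices A–C). Any $d+1$ feature vectors on the flat satisfy a linear dependency. Measurability alone forces this dependency to change little when a random flat is moved slightly. Every linear predictor therefore nearly satisfies one fixed relation on all nearby flats. This makes it asymptotically a polynomial in $t$, and the number of terms in the relation bounds the degree.

For a kernel, the features themselves depend on the flat. Training points with moderate coefficients contribute only a constant to the relation. Those with large coefficients must nearly cancel, which confines the kernel sections near them, along the flat, to a space of dimension $m$. The main step is to show that leaving the flat raises this dimension to at most $m^{1+k/p}$ (Lemma 11). This is what gives the sharp exponent and constant.

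**Proof of Theorem 3.** An affine surjection maps regular distributions to regular distributions. So polynomials of degree $\Delta$ on $\mathbb R^n$ have infimal error at most $\varepsilon$, which bounds $\mathsf{dc}_\varepsilon$.

The sections of $(1+\langle x,x'\rangle)^\Delta$ span these polynomials. The points whose sections lie in a given proper subspace form a null set. Thus $\binom{n+\Delta}{\Delta}$ samples almost surely give a basis.

Now suppose $m$ or $d$ is below the claimed lower bound. Then Theorem 5 applies with some $D<\Delta$. Choose $\mu$ with $e>\varepsilon$. For small $\delta$, some $\lambda$ has expected error above $\varepsilon$. ∎

**Proof of Corollary 4.** For (i) and (iii), take $p=\lceil\sqrt n\rceil$ in Theorems 3 and 5. Then $q=(1-o(1))n$, and $m^{k/p}=1+o(1)$ for polynomially bounded $m$. The upper bound in (iii) is attained by the polynomial kernel of degree $D$.

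For (ii), the function $q\mapsto\log\binom{q+\Delta}{\Delta}=\sum_{i\le\Delta}\log(1+q/i)$ is concave and vanishes at $0$. So $\binom{q+\Delta}{\Delta}\ge\binom{n+\Delta}{\Delta}^{q/n}$. Take $p=\lceil\sqrt{kn}\rceil$ and use (2). ∎

## 4 Lower Bounds for Explicit Classes

### 4.1 Applications of Theorem 3

The following degrees are computed in Appendix D.

**Proposition 6.**

(i) If $G(t)=\prod_{i\le k}\operatorname{sign}(t_i)$, then $\deg_\varepsilon(G)=k$ for all $\varepsilon<1/2$.

(ii) If $G:\mathbb R\to\{\pm1\}$ alternates in sign on $s+1$ nondegenerate intervals partitioning $\mathbb R$, then $\deg_{j/s}(G)=s-2j$ for all integers $0\le j<s/2$.

(iii) If $G(t)=\operatorname{sign}(\tanh t_1+\tanh t_2-1)$, then $\deg_\varepsilon(G)=\infty$ for all $\varepsilon<1/2$.

**Example 1 : Parities of halfspaces.** The parity of $k$ halfspaces has VC dimension $O(nk\log 2k)$. For fixed $k$ and any $\varepsilon<1/2$, every kernel method needs $(1-o(1))\,n^k/k!$ samples. The VC generalization bound for the polynomial embedding then gives $\mathsf{Lin}_\varepsilon=\Theta(n^k)$ for fixed $0<\varepsilon<1/2$.

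For growing $k$ we get $\mathsf{dc}_\varepsilon\ge\binom nk$. Taking $k=p=\lfloor n/3\rfloor$ gives
$$\mathsf{Lin}_\varepsilon,\ \mathsf{Ker}_\varepsilon\ \ge\ \mathsf{Span}_\varepsilon\ \ge\ 2^{\Omega(n)}\qquad\text{for every }\varepsilon<1/2.$$

**Example 2 : Parallel hyperplanes.** Let the label alternate across $s$ parallel hyperplanes of unknown direction. For $\varepsilon=j/s<1/2$, both complexities are $\Theta(n^{(1-2\varepsilon)s})$. So the error parameter controls the exponent of $n$. With $s=100$, each percentage point of accuracy costs a factor $\Theta(n^2)$.

**Example 3 : Two sigmoid neurons.** For the link in Proposition 6(iii), the staircase never descends. Already in $\mathbb R^5$, no sample size gives worst-case error below $1/2$.

### 4.2 The Complexity-Theoretic Barrier

The barrier of Kamath et al. concerns bounds that are superpolynomial in the number of bits describing an instance and a hypothesis. Example 1 is exponential in the number of real parameters. The number of bits needed to resolve $\mathcal D_{\lambda,\delta}$ grows as $\delta\to0$, so no circuit lower bound follows.

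**Open Questions.** Can $\delta$ be chosen independently of the kernel? Does XOR need a superlinear number of samples, for every kernel, under a fixed Gaussian marginal?

## 5 Summary

For multi-index classes under the 0/1 loss, we determined the probabilistic dimension complexity and the span complexity up to a factor $1+o(1)$. Both equal the number of monomials of the degree that the link requires. Allowing errors can lower this degree. Randomization, discontinuous features and infinite-dimensional kernels bring no further asymptotic gain.

## Appendix A. Three Analytic Lemmas

From now on $\delta$ runs through a sequence tending to $0$. "Eventually" means for all sufficiently late terms.

**Lemma 7 (Translations).** Let the random vector $Y$ have a density conditionally on $\Theta$, and let $Z$ be independent of $(\Theta,Y)$. For every real Borel $f$, we have $f(\Theta,Y+\delta Z)\to f(\Theta,Y)$ in probability.

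*Proof.* Condition on $(\Theta,Z)$ and apply continuity of translation in $L^1_{\rm loc}$ to $\arctan f(\Theta,\cdot)$. ∎

For countably many functions $f$, the convergence is almost sure along a common subsequence. Integer-valued functions, such as ranks, then eventually equal their limits. We combine this with an elementary fact: if matrices $M^\delta\to M$ eventually have the same rank as $M$, then every null vector of $M$ is a limit of null vectors of $M^\delta$.

**Lemma 8 (Local spans).** Let $\rho$ be a Borel map into $\mathbb R^d$ and $\pi$ a probability measure on its domain. One can assign to $\pi$-almost every $x$ a subspace $V(x)\ni\rho(x)$, measurably and with countably many values, so that:

(a) For each subspace $V'$ and almost every $x$, if $\rho(x)\in V'$ then $V(x)\subseteq V'$.

(b) For i.i.d. $x,\xi_1,\xi_2,\ldots\sim\pi$, almost surely $V(x)$ is the smallest subspace that contains $\rho(x)$ and is spanned by some of the $\rho(\xi_l)$.

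(c) Uniformly over linear maps $T:\mathbb R^d\to\mathbb R^d$,
$$\pi\{x:\|T\rho(x)\|<c\,\|T|_{V(x)}\|\}\to0\quad\text{as }c\to0.$$

We call $V(x)$ the *local span* at $x$. By (b), it depends measurably on any parameters of $\rho$ and $\pi$.

*Proof.* Proceed in stages $r=0,\dots,d$. At stage $r$, take each $r$-dimensional subspace $V$ whose preimage contains a positive measure of unassigned points, and assign $V$ to those points. Subspaces of smaller dimension carry no unassigned mass. So these sets are almost disjoint, and there are countably many of them. If $V\not\subseteq V'$, then $\dim(V\cap V')<r$, which gives (a).

By (a), the samples assigned a value $V$ almost surely span $V$. Applying (a) to the countably many subspaces spanned by samples gives (b).

For (c), it suffices to treat one value $V$, with $\|T|_V\|=1$. Suppose the measures stay bounded below along $c_l\to0$ and $T_l$. Pass to a limit $T$ of the maps $T_l|_V$. Then $T\rho(x)=0$ for a positive measure of points assigned $V$. By (a), $T$ vanishes on $V$, a contradiction. ∎

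The next lemma is a stable form of the classical fact that linearly dependent ridge functions are polynomials (see Pinkus, 2013). Its last step is the classical argument.

**Lemma 9 (Approximate relations).** Let $v_1,\dots,v_N\in\mathbb R^q$ be distinct. There are boxes $Q_j\supseteq[0,1]^k$ and a number $0<\theta<1/(2N)$ with the following property. Define
$$\operatorname{size}_j(f):=\inf\{\sigma\ge0:\operatorname{vol}\{t\in Q_j:|f(t)|>\sigma\}\le\theta\}.$$
Let $C\subseteq[N]$ and $c\in\mathbb R$. For $j\in C$, let $\kappa_j\neq0$ and let $f_j^\delta:\mathbb R^k\to\mathbb R$ be measurable with $\operatorname{size}_j(f_j^\delta)\le1$. Suppose that for almost every affine $a:\mathbb R^q\to\mathbb R^k$ there are numbers $\kappa_j^\delta(a)\to\kappa_j$ with
$$\sum_{j\in C}\kappa_j^\delta(a)\,f_j^\delta(a(v_j))\to c.$$
Then, along a subsequence, each $f_j^\delta$ converges almost everywhere to a polynomial $P_j$, and $\sum_{j\in C}\kappa_jP_j(a(v_j))=c$ for all $a$.

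Note that $\operatorname{size}_j(f)>\sigma$ if and only if $\operatorname{vol}\{t\in Q_j:|f(t)|>\sigma\}>\theta$.

*Proof.* **The boxes.** Choose $0<\gamma\le1$ with $2\gamma\le\|v_i-v_j\|^2$ for all $i\ne j$. Put
$$Q_j(R):=\{t:\|t\|_\infty\le R+\|v_j\|^2\},\qquad R_0:=1+4\max_j\|v_j\|^2,\qquad Q_j:=Q_j(R_0).$$

Let $R\ge R_0$ and $t\in Q_j(R+\gamma)$, and let $\epsilon_l\in\{\pm1\}$ be the sign of $t_l$. Consider the random map $a(v)=t+A(v-v_j)$. The rows of $A$ are independent, and row $l$ is uniform in a ball around $2\epsilon_lv_j$. Fix the radius so small that its product with every $\|v_i-v_j\|$ is at most $\gamma$.

For $i\neq j$, the number $\epsilon_la_l(v_i)$ is within $\gamma$ of
$$|t_l|+2\langle v_j,v_i-v_j\rangle=|t_l|-\|v_j\|^2+\|v_i\|^2-\|v_i-v_j\|^2.$$
It therefore lies in $[-R_0,\,R+\|v_i\|^2]$, and so $a(v_i)\in Q_i(R)$. The density of $a(v_i)$ is bounded by some $\Lambda\ge1$ depending only on $k$ and the points $v_1,\dots,v_N$. Fix $\theta<1/(2N\Lambda)$.

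**Boundedness.** By the hypothesis there is a constant $M$ such that, for almost every $a$, eventually
$$|f_j^\delta(a(v_j))|\le M\Big(1+\sum_{i\in C\setminus\{j\}}|f_i^\delta(a(v_i))|\Big)\quad\text{for all }j\in C. \tag{3}$$

Suppose that eventually each $|f_i^\delta|$ is at most $T$ on $Q_i(R)$, outside a set of volume $\theta$. This holds for $R=R_0$ and $T=1$. For $t\in Q_j(R+\gamma)$ and the random $a$ above, with probability more than $1/2$ all terms of the sum in (3) are at most $T$. By Fubini, outside a set of $t$ of volume $o(1)$, inequality (3) also holds with probability more than $1/2$. So $|f_j^\delta|\le M(1+NT)$ on $Q_j(R+\gamma)$, outside volume $o(1)$.

Iterate this step. After changing the $f_j^\delta$ on sets of locally vanishing volume, they become uniformly bounded on each compact set. For the modified functions, $\sum_j\kappa_jf_j^\delta(a(v_j))\to c$ locally in measure, and hence in $L^2_{\rm loc}$.

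**Convergence.** Pass to weak-$*$ limits $P_j\in L^\infty_{\rm loc}$. They satisfy $\sum_j\kappa_jP_j(a(v_j))=c$ almost everywhere. With $E_j^\delta:=f_j^\delta-P_j$, we have on every box $\mathcal B$ of affine maps
$$\int_{\mathcal B}\Big(\sum_j\kappa_jE_j^\delta(a(v_j))\Big)^2da\to0.$$

For $i\ne j$, the linear map $a\mapsto(a(v_i),a(v_j))$ is onto, and $E_i^\delta\otimes E_j^\delta\to0$ weak-$*$ on compact sets. So the cross terms tend to zero, and therefore the squares do too. Thus $E_j^\delta\to0$ in $L^2_{\rm loc}$. The original functions converge locally in measure, and almost everywhere along a subsequence.

**The limits are polynomials.** Fix $j$. For each $i\in C\setminus\{j\}$, differentiate the limit relation, as a distribution, in the direction of an affine map that vanishes at $v_i$ and takes an arbitrary value at $v_j$. Differentiate once more to remove $c$. This shows that all derivatives of $P_j$ of order $|C|$ vanish. ∎

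## Appendix B. Local Spans On and Off a Random Flat

We use the inequality of Loomis and Whitney (1949): for finite $T\subset\mathbb Z^p$, the sizes of the $p$ projections that forget one coordinate have product at least $|T|^{p-1}$.

**Lemma 10.** Let $\mathcal F$ be a space of measurable functions, modulo null sets, of dimension at most $r$. Let $\zeta$ be a measurable map into $\mathbb R^p$ with absolutely continuous law. Put
$$\mathcal F_e:=\{f:\ f\cdot Q(\zeta)\in\mathcal F\text{ for all polynomials }Q\text{ of degree}\le e\}.$$
Then $\sum_{e\ge0}\binom{k+e-1}{e}\dim\mathcal F_e\le r^{1+k/p}$.

*Proof.* We may assume $r\ge1$. A nonzero polynomial in $\zeta$ is nonzero almost everywhere. So the $\mathbb R[\zeta]$-module generated by $\mathcal F$ is finitely generated and torsion-free, and it embeds in some $\mathbb R[\zeta]^L$.

Fix a monomial order, and let $T_e\subseteq\mathbb N^p\times[L]$ be the set of leading monomials of $\mathcal F_e$. Then $|T_e|=\dim\mathcal F_e$. For $e\ge1$, the set $T_{e-1}$ contains $T_e$ and its translates by all $p$ unit vectors.

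Let $T$ be a nonempty part of $T_{e-1}$ with a fixed index in $[L]$. By Loomis–Whitney, $T$ meets at least $|T|^{1-1/p}\ge|T|\,r^{-1/p}$ lines in some coordinate direction. The last point of $T$ on each such line is not in $T_e$. Hence $|T_e|\le(1-r^{-1/p})|T_{e-1}|$. The sum is therefore at most
$$r\sum_{e\ge0}\binom{k+e-1}{e}(1-r^{-1/p})^e=r^{1+k/p}.\qquad∎$$

Let $n=k+p+q+1$ and write $u=(v,w)\in\mathbb R^q\times\mathbb R^{p+1}$. Fix $w_0\in\mathbb R^{p+1}$, an affine map $a_0:\mathbb R^q\to\mathbb R^k$, and a Borel map $\rho:\mathbb R^n\to\mathbb R^d$. With $u$ uniform in the unit cube, define:

- $\pi_B$, for $B\in\mathbb R^{k\times(p+1)}$, as the law of $(u,\,a_0(v)+B(w-w_0))$;
- $\pi$ as the law of $(u,y)$, with $y$ an independent standard Gaussian.

Let $U(x)$ and $W(x)$ be the local spans of $\rho$ under $\pi_B$ and $\pi$ respectively.

**Lemma 11.** Draw $B$ from a distribution with a density, and then draw $x_1,x_2,\ldots$ i.i.d. from $\pi_B$. Almost surely, for every finite $I$,
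$$\dim\sum_{i\in I}W(x_i)\ \le\ \Big(\dim\sum_{i\in I}U(x_i)\Big)^{1+k/p}.$$

*Proof.* The law of each $x_i$ is absolutely continuous with respect to $\pi$, so $W(x_i)$ is defined.

Write $w-w_0=b\cdot(1,\zeta)$ with $b\in\mathbb R$ and $\zeta\in\mathbb R^p$, and let $b_i,\zeta_i$ be the values at $x_i$. Almost surely the $b_i$ are nonzero and the $\zeta_i$ are distinct. Put
$$x_i^\delta(t):=x_i+\delta b_i\,(0,t).$$
Replacing $B$ by $B+\delta B'$ moves $x_i$ to $x_i^\delta(a(\zeta_i))$, where $a(\zeta)=B'(1,\zeta)$ is an arbitrary affine map.

Along a suitable fixed sequence $\delta\to0$, the following hold almost surely.

**(E1)** For almost every $a$ and every $i$, we have $\rho(x_i^\delta(a(\zeta_i)))\to\rho(x_i)$, and eventually $W(x_i^\delta(a(\zeta_i)))=W(x_i)$. Each finite family of these vectors eventually has the rank of its limit.

**(E2)** For each $\delta$, each set of $d$ indices and almost every $(t_i)$, if the points $x_i^\delta(t_i)$ have a common value of $W$, then their images under $\rho$ span it.

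Fact (E1) is Lemma 7 with $Y=B$ and Gaussian $Z=B'$. For (E2), take the $t_i$ to be independent Gaussians. The joint law of the points is then absolutely continuous with respect to $\pi^d$, and Lemma 8(a) applies.

**A finite test set.** Let $I\ne\emptyset$, $U:=\sum_{i\in I}U(x_i)$ and $W:=\sum_{i\in I}W(x_i)$. Let $X:=\rho^{-1}(U)$, with the measure $\pi_B$. Let $\mathcal F$ be the space of functions $\langle\beta,\rho\rangle$ on $X$, so that $\dim\mathcal F\le\dim U$.

Given $B$, there are only countably many possibilities for $U$. Almost surely, for each of them there is a finite set $S\supseteq I$ of indices of samples in $X$ such that:

1. A function in the span of $\{f\cdot Q(\zeta):f\in\mathcal F,\ \deg Q\le1\}$ vanishes at all $x_i$, $i\in S$, exactly when it vanishes almost everywhere on $X$.
2. For each $i\in I$, at least $d$ indices $l\in S$ have $W(x_l)=W(x_i)$.
3. Every $\rho(x_i)$, $i\in S$, belongs to a circuit within $S$.

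Property 1 holds for enough samples because the space is finite-dimensional. Property 2 can be met because every value of the pair $(U(x_i),W(x_i))$ recurs infinitely often. By Lemma 8(a,b), each sample in $X$ lies in a circuit of samples in $X$. Adding these circuits gives property 3.

Apply Lemma 9 to the points $(\zeta_i)_{i\in S}$ to obtain boxes $Q_i$ and sizes. Call $t$ *stable* for $i$ if $W(x_i^\delta(t))=W(x_i)$. For $\beta\in W$, define
$$f^\delta_{\beta,i}(t):=\langle\beta,\rho(x_i^\delta(t))\rangle\cdot\mathbb 1\{t\text{ is stable for }i\},\qquad s^\delta(\beta):=\max_{i\in S}\operatorname{size}_i(f^\delta_{\beta,i}).$$

**The size is nondegenerate.** By (E1), eventually the stable points fill more than volume $\theta$ of each $Q_i$. A nonzero $\beta\in W$ is not orthogonal to some $W(x_i)$ with $i\in I$. Consider the $d$ indices given by property 2. By (E2), the functions $f^\delta_{\beta,l}$ at these indices cannot all vanish on sets of stable points of positive measure. Hence $s^\delta(\beta)>0$.

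The function $s^\delta$ is homogeneous, and it is lower semicontinuous by Fatou's lemma. So $s^\delta(\beta)\ge c_\delta\|\beta\|$ on $W$ for some $c_\delta>0$.

**Limits are polynomial.** Let $\mathcal P$ be the space of tuples of polynomials $(P_i)_{i\in S}$ such that
$$(P_i(a(\zeta_i)))_{i\in S}\in\mathcal F|_S\quad\text{for every affine }a.$$

Suppose $s^\delta(\beta^\delta)=1$. By (E1), the dependency of each circuit in $S$ is, for almost every $a$, a limit of dependencies among the perturbed vectors. So Lemma 9 applies to each circuit, with $c=0$. By property 3, along a subsequence every $f^\delta_{\beta^\delta,i}$ converges almost everywhere to a polynomial. The limit tuple satisfies every circuit relation. These relations span all dependencies among the $\rho(x_i)$, $i\in S$, so the tuple lies in $\mathcal P$.

**We have $\dim W\le\dim\mathcal P$.** Suppose that $\beta_1^\delta,\dots,\beta_l^\delta\in W$ give linearly independent limit tuples, with $l<\dim W$. Take a nontrivial coset of their span in $W$. Choose an element whose size is within a factor $2$ of the infimum over the coset, which is positive. After rescaling, we obtain $\beta^\delta$ with $s^\delta(\beta^\delta)=1$ and
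$$s^\delta\Big(\beta^\delta-\sum_jc_j\beta_j^\delta\Big)\ge\tfrac12\quad\text{for all }c_1,\dots,c_l.$$

Pass to a limit tuple for $\beta^\delta$. Almost-everywhere convergence to zero forces the size to zero, so this tuple is independent of the earlier ones. Induction gives the claim.

**Counting $\mathcal P$.** Write an element of $\mathcal P$ as $P_i(t)=\sum_\nu c_\nu(i)\,t^\nu$. Take $a(\zeta)=\ell(\zeta)\,\tau$, with $\ell$ a scalar affine function and $\tau\in\mathbb R^k$. The coefficient of $\tau^\nu$ shows that $c_\nu\cdot\ell(\zeta)^{|\nu|}\in\mathcal F|_S$.

These powers span the polynomials of degree at most $|\nu|$. So for each such polynomial $Q$, the vector $c_\nu\cdot Q(\zeta)$ is the restriction of some $f_Q\in\mathcal F$. By property 1, $f_Q$ is unique, and $f_{\ell Q}=\ell(\zeta)f_Q$ whenever $\deg Q<|\nu|$. Thus $c_\nu$ is the restriction of $f_1\in\mathcal F_{|\nu|}$.

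There are $\binom{k+e-1}{e}$ multi-indices of degree $e$. Lemma 10 now gives $\dim\mathcal P\le(\dim U)^{1+k/p}$. ∎

## Appendix C. Lower Bound on Learning : Proof of Theorem 5

### C.1 Case of kernels

We may assume $e>0$. Fix $0<\eta<e$, and put $r:=\lfloor m^{1+k/p}\rfloor$ and $N:=(m+1)(r+1)$.

Write the training points as $x_i^\delta=x_i+\delta(0,t_i)$, where $x_i=(u_i,\lambda(u_i))$. Let $g_\alpha:=\sum_i\alpha_iK_\omega(x_i^\delta,\cdot)$. Say that $\alpha$ *succeeds at* $u$ if the function $t\mapsto g_\alpha(u,\lambda(u)+\delta t)$ has loss less than $e-\eta$ with respect to $(\mu,G)$. Draw $w_0\in[0,1]^{p+1}$ and $v_1,\dots,v_N\in[0,1]^q$ uniformly and independently.

**Claim.** The probability that some $\alpha$ succeeds at all of $(v_1,w_0),\dots,(v_N,w_0)$ tends to $0$ as $\delta\to0$.

The Claim implies the theorem. Let $F$ be the supremum over $\alpha$ of the volume of $\{v\in[0,1]^q:\alpha\text{ succeeds at }(v,w_0)\}$. The probability in the Claim is at least $\mathbb E F^N$, so $\mathbb EF\to0$. The expected optimal loss is at least $(e-\eta)(1-\mathbb EF)$, and $\eta$ is arbitrary.

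To prove the Claim, suppose that the probability is at least $2\eta'>0$ along some sequence $\delta\to0$.

**Step 1: Almost sure facts.** We drop $\omega$ from the notation. For $J\subseteq[N]$, put
$$z_j:=(v_j,w_0,\lambda(v_j,w_0)),\qquad z_j^\delta(t):=z_j+\delta(0,t),\qquad \rho_J(x):=(K(x,z_j))_{j\in J}.$$

Write $\lambda(v,w)=a_0(v)+B(w-w_0)$, and condition on $\mathcal G:=(\omega,w_0,v_1,\dots,v_N,a_0)$. Then $\rho_J$ is fixed and $B$ has a density. Given also $B$, the $x_i$ are i.i.d. from $\pi_B$. Let $U_J$ and $W_J$ be the local spans of $\rho_J$, as in Appendix B. Draw independent *reference points* $\xi_1,\xi_2,\ldots\sim\pi$.

After passing to a subsequence, the following hold almost surely.

**(F1)** The conclusion of Lemma 11 holds for every $\rho_J$. Each $W_J(x_i)$ is spanned by vectors $\rho_J(\xi_l)$.

**(F2)** For almost every affine $a:\mathbb R^q\to\mathbb R^k$, consider the matrix of values of $K$ with rows $x_i^\delta,\xi_l$ and columns $z_j^\delta(a(v_j))$. Its entries converge to their values at $\delta=0$. Every finite submatrix *using at most one of the rows $x_i^\delta$* eventually has its rank at $\delta=0$.

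**(F3)** The $v_j$ are distinct. Evaluations at any $r+1$ of them are linearly independent on polynomials of degree at most $D+1$.

Fact (F1) uses Lemmas 11 and 8(b). For (F2), apply Lemma 7 to each $i$ separately, with $Y=(\lambda(u_i),a_0)$ and $Z=(t_i,a)$ for Gaussian $a$. Here $\Theta$ consists of $\omega$, $u_i$, $w_0$, the $v_j$ and the $\xi_l$. Given $\Theta$, the vector $Y$ is a nondegenerate Gaussian, because the $w$-part of $u_i$ differs from $w_0$. Fact (F3) holds because $r+1\le\binom{q+D+1}{D+1}$.

**Step 2: Fixing an outcome.** For $t\in[0,1]^k$, let
$$R^\delta_{i,J}(t):=(K(x_i^\delta,z_j^\delta(t)))_{j\in J}.$$
Let $T^\delta_{i,J}(t)$ be the projection onto the orthogonal complement of the vectors $R^\delta_{i',J}(t)$, $i'\ne i$. Given $(\mathcal G,B)$, this projection is independent of $x_i$.

Call $t$ *typical* if, for all $i$ and $J$,
$$\|T^\delta_{i,J}(t)\rho_J(x_i)\|\ge c_0\,\|T^\delta_{i,J}(t)|_{U_J(x_i)}\|\quad\text{and}\quad\|R^\delta_{i,J}(t)-\rho_J(x_i)\|\le o_\delta. \tag{4}$$

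We can choose $c_0>0$ and $o_\delta\to0$ so that a uniform $t$ is eventually atypical with probability at most $\eta'/2$. The first condition uses Lemma 8(c) and dominated convergence. The second uses Lemma 7 with $a\equiv t$.

By Markov's inequality, with probability at least $1-\eta'$, at least half of all $t$ are typical. So, with probability at least $\eta'$, this holds together with the event in the Claim. With positive probability, both hold for infinitely many $\delta$.

Fix such an outcome that also satisfies (F1)–(F3), and restrict to those $\delta$. Choose $\alpha^\delta$ succeeding at all $N$ points. The rest of the proof is deterministic.

**Step 3: Large coefficients involve few dimensions.** Put
$$g_j^\delta(t):=g_{\alpha^\delta}(z_j^\delta(t)),\qquad \sigma_j^\delta:=\operatorname{size}_j(g_j^\delta),$$
with sizes from Lemma 9 for $v_1,\dots,v_N$. Pass to a subsequence and relabel so that $\sigma_1^\delta\ge\dots\ge\sigma_N^\delta$. We may also assume that each pair $(i,s)$ satisfies one of the following:

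- $|\alpha_i^\delta|=O(\sigma_s^\delta)$;
- $\alpha_i^\delta\ne0$ and $\sigma_s^\delta/|\alpha_i^\delta|\to0$.

Let $I_s$ be the set of $i$ of the second kind. These subsets of $[m]$ increase with $s$, so they take at most $m+1$ values. Hence $I_s$ equals a single set $I$ on some range $s_0\le s\le s_0+r$. Put $J:=\{s_0,\dots,N\}$.

Since $N\theta<1/2$, there is a typical $t^\delta$ with $|g_j^\delta(t^\delta)|\le\sigma^\delta_{s_0}$ for all $j\in J$. Write $R_i$ and $T_i$ for the vectors and projections at $t^\delta$. Then
$$|\alpha_i^\delta|\,\|T_iR_i\|=\Big\|T_i\sum_{i'}\alpha^\delta_{i'}R_{i'}\Big\|\le\sqrt N\,\sigma^\delta_{s_0}.$$
For $i\in I$ this gives $T_iR_i\to0$. By (4), $\|T_i|_{U_J(x_i)}\|\to0$.

Along a subsequence, $\operatorname{span}(R_1,\dots,R_m)$ converges to a subspace of dimension at most $m$. This limit contains $U_J(x_i)$ for every $i\in I$. By (F1), $\dim\sum_{i\in I}W_J(x_i)\le r$. So there is a set $\Xi$ of at most $r$ reference points with
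$$\rho_J(x_i)\in\operatorname{span}\rho_J(\Xi)\quad\text{for all }i\in I. \tag{5}$$

**Step 4: A short relation.** The matrix $(K(\xi,z_j))_{\xi\in\Xi,\,j\in J}$ has rank at most $r$. So some column $s\in\{s_0,\dots,s_0+r\}$ is a combination of later columns. It lies in a circuit $C\subseteq\{s,\dots,N\}$ with $|C|\le r+1$. Let $(\kappa_j)_{j\in C}$ be the dependency. All its entries are nonzero.

By (F2), for almost every $a$ the perturbed $\Xi\times C$ matrices have null vectors $\kappa^\delta(a)\to\kappa$. For $i\in I$, (5) says that appending the row of $x_i$ does not raise the rank. By (F2), the same is eventually true after perturbation. Hence
$$\sum_{j\in C}\kappa_j^\delta(a)\,K(x_i^\delta,z_j^\delta(a(v_j)))$$
is eventually zero for $i\in I$. For $i\notin I$ it converges to a number independent of $a$.

Let $\sigma^\delta$ be any positive numbers with $\sigma^\delta\ge\sigma_s^\delta$. For $i\notin I=I_s$, the ratios $\alpha_i^\delta/\sigma^\delta$ are bounded, and we may assume that they converge. Lemma 9 then applies to the functions $g_j^\delta/\sigma^\delta$, $j\in C$. Along a subsequence, they converge almost everywhere to polynomials $P_j$ for which $\sum_j\kappa_jP_j(a(v_j))$ is constant in $a$.

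Let $P_j^{[E]}$ be the homogeneous part of degree $E\ge D+1$. Taking $a(v)=\ell(v)\,\tau$ gives
$$\sum_{j\in C}\kappa_jP_j^{[E]}(\tau)\,\ell(v_j)^E=0$$
for every $\tau\in\mathbb R^k$ and every scalar affine $\ell$. The powers $\ell^E$ span all polynomials of degree at most $E$. By (F3), every $P_j^{[E]}$ vanishes. So $\deg P_s\le D$.

**Step 5: The contradiction.** After passing to a subsequence, one of two cases holds.

Suppose $\sigma_s^\delta>0$ throughout, and take $\sigma^\delta=\sigma_s^\delta$. Then $P_s\ne0$, since the functions converging to it have size $1$. As $\mu$ has a density, $P_s$ is nonzero $\mu$-almost everywhere. Therefore $\mathcal L_{\mu,G}(g_s^\delta)\to\mathcal L_{\mu,G}(P_s)\ge e$.

Suppose instead that $\sigma_s^\delta=0$ throughout. Take $\sigma^\delta$ so small that $\mu\{0<|g_s^\delta|<\sigma^\delta/\delta\}<\delta$. Since $g_s^\delta/\sigma^\delta$ has a finite limit almost everywhere, $\mu\{g_s^\delta\ne0\}\to0$. The loss then tends to $1$.

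In both cases $\alpha^\delta$ eventually fails to succeed at $(v_s,w_0)$. This proves the Claim. ∎

### C.2 Case of embeddings

Take $q=n-k$ and $u=v$, with no $w$-coordinates, and let $r=d$ and $N=d+1$. Define success for $g_\alpha=\langle\alpha,\varphi_\omega\rangle$ as before. Again it suffices to prove the Claim.

Lemma 7 with $Y=\lambda$ gives (F2) for the matrix with columns $\varphi_\omega(z_j^\delta(a(v_j)))$, and (F3) holds by the assumption on $d$. If the Claim fails, fix an outcome with these two properties for which some $\alpha^\delta$ succeeds at all $N$ points for infinitely many $\delta$.

Order the points by size as in Step 3. Among the $d+1$ vectors $\varphi_\omega(z_j)$, one is a combination of later ones. The perturbed dependencies of the resulting circuit annihilate every linear predictor. Steps 4 and 5 now apply, with constant $c=0$ in Lemma 9. ∎

## Appendix D. Degrees of the Examples : Proof of Proposition 6

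**Proof of (i).** The polynomial $t_1\cdots t_k$ has error zero. For the lower bound we use a dominant-term argument in the style of Minsky and Papert (1969). Let $t_i=\epsilon_i\exp(r_i)$, with $\epsilon$ uniform in $\{\pm1\}^k$ and $r$ uniform in $[0,L]^k$.

A nonzero polynomial of degree less than $k$ has at most $M:=4^k$ terms. The logarithm of the ratio of the magnitudes of two terms is a nonconstant affine function of $r$ with integer slopes. It lies in $[-\log M,\log M]$ with probability at most $2\log M/L$.

So, except with probability $M^2\log M/L$ over $r$, one term determines the sign for all $\epsilon$. This term omits a variable, and therefore agrees with the parity for exactly half of the $\epsilon$. Letting $L\to\infty$ gives $e_{k-1}(G)\ge1/2$.

**Proof of (ii).** Join the two unbounded intervals, which gives $s$ cells arranged in a cycle. Some rotation of a fixed set of $j$ pairwise nonadjacent cells has mass at most $j/s$. Flipping $G$ on these cells leaves $s-2j$ sign changes. Thus $e_{s-2j}(G)\le j/s$.

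Conversely, pick an interior point of each of the $s+1$ intervals, and shift all of them by a common small uniform offset. Let $\mu$ choose a uniform consecutive pair, and then a uniform member of that pair. A polynomial that classifies both members correctly has a root between them. So $e_D(G)\ge(s-D)/(2s)$, which exceeds $j/s$ when $D<s-2j$.

**Proof of (iii).** For $t_1>0$, the decision boundary is the analytic curve $t_2=\psi(t_1):=\operatorname{artanh}(1-\tanh t_1)$. The function $\psi$ is positive and decays exponentially.

No nonzero polynomial $P$ vanishes on this curve. Otherwise, after dividing by a power of $t_2$, the polynomial $P(t_1,0)$ would be nonzero and would tend to $0$ as $t_1\to\infty$. By analyticity, $P(t_1,\psi(t_1))$ has only finitely many zeros in $[1,2]$.

Let $\mu_\gamma$ be uniform on $\{1\le t_1\le2,\ |t_2-\psi(t_1)|\le\gamma\}$. Take any polynomials $P_\gamma$ of degree at most $D$ with unit coefficient norm. Along a subsequence $\gamma\to0$, they converge to some $P\ne0$. For almost every $t_1$, the sign of $P_\gamma$ is eventually constant across the strip. The error therefore tends to $1/2$, and so $e_D(G)\ge1/2$ for every $D$. ∎
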